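\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{named}[1]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Spark}{Spark}

\title{\LARGE\bf Blind Compressed Sensing from Incomplete Data:\\ Sharp Sample Bounds with a Fixed Set of Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Blind Compressed Sensing (BCS), $n$ signals in $\R^d$, each $k$-sparse over one unknown dictionary with $m$ atoms, are to be recovered from $p$ linear measurements apiece. Aghagolzadeh and Radha proved uniqueness for unconstrained overcomplete dictionaries when $p>2k$, new Gaussian sensing vectors are drawn for every signal, and all $\binom mk$ supports occur repeatedly. They left open the case of a partially observed data matrix. We treat that case and show that new sensing vectors are not needed. Let each signal be measured by $p$ random members of one fixed set of $d$ sensors. For every dictionary satisfying the spark condition and almost every sensor set, $\max\{k+1,3\}$ measurements per signal and $(1+\eta)md+O_\eta(md\log m/k)$ signals determine the dictionary and all the signals. For almost every dictionary the sensors may be the coordinates, and the sample size then has a sharp threshold at $md/(p-k)$, provided $k\gg\log m\,\log\frac{2p}{p-k}$ and $p\ll d/\log m$. For $2k\le p\le d/\log m$ we determine the sample complexity up to a constant factor at every sparsity level. The results concern uniqueness from exact measurements and make no claim about running time.
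\end{abstract}

\section{Introduction}

A signal $y\in\R^d$ has a \textit{sparse representation} over a \textit{dictionary} $A\in\R^{d\times m}$ if $y=Ax$ for some $x$ with at most $k$ non-zero entries. The columns of $A$ are called \textit{atoms}. Such representations are unique under the \textit{spark condition}, which asks that any $2k$ atoms be linearly independent.

In \textit{dictionary learning}, one receives $n$ such signals, $Y=AX$, and must find both factors. \textit{Blind Compressed Sensing} (BCS) \cite{GE} withholds the signals as well: only $z_j=\Phi_jy_j\in\R^p$ is available for each column $y_j$.

The sampling matrices $\Phi_j$ have to vary with $j$, since a common null vector could be added to any atom without being noticed. The uniqueness theory of Aghagolzadeh and Radha \cite{AR} obtains this variation by drawing new Gaussian rows for every signal. A physical device, however, usually has a fixed set of sensors, and all that varies is which of them are read. Missing entries and subsampled orthogonal transforms are examples. We ask how many signals BCS needs in this setting.

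\begin{named}{Summary of Contributions}
We prove two uniqueness theorems and a converse. The first theorem covers every dictionary allowed in \cite{AR}. It lowers the number of measurements from $2k+1$ to $k+1$ (for $k\ge2$), replaces the binomial sample sizes by about $md$, and uses only $d$ sensing vectors in total. It also applies to independent Gaussian matrices, as a limiting case. The second theorem covers almost every dictionary observed at random entries. It shows that each measurement beyond the $k$'th is fully useful, so that about $md/(p-k)$ signals suffice. The converse shows that this leading term cannot be lowered. Throughout, the supports are unknown, and competing dictionaries are restricted only in their number of atoms.
\end{named}

\subsection{Prior Art on BCS}

Gleichman and Eldar \cite{GE} used a single sampling matrix and therefore had to constrain the dictionary. Silva et al.\ \cite{Silva} considered several sampling matrices under a one-block-sparse model. The closest work is \cite{AR}, which builds on the uniqueness theory of Hillar and Sommer \cite{HS}. With every support equally represented, its Theorems III.1 and III.2 require, respectively,
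\[
p>2k,\quad n\ge\frac{2k(d-2k)+1}{p-2k}\binom mk^2
\qquad\text{and}\qquad
p>3k+1,\quad n\ge\frac{2k(d-2k)+1}{p-3k-1}\binom mk .
\]
The first is for independent Gaussian matrices. The second is for a hybrid scheme in which some Gaussian rows are shared and the others are new. The versions stated there for random supports carry a further factor $1/\beta$, where $\beta$ is the failure probability. Both proofs apply Gaussian low-rank recovery to groups of signals with a common support. At our sample sizes a support typically occurs at most once, so such groups are not available.

For complete data, see \cite{SWW,CG} on dictionaries of full column rank, \cite{GH} on stable identification from $m(k-1)\binom mk+m$ signals, and \cite{SH} on identifying overcomplete dictionaries by a volume criterion. For incomplete data, Pimentel-Alarc\'on and Nowak \cite{PN} identify a generic union of $k$-dimensional subspaces from $k+1$ entries per column and $O(kd)$ columns per subspace. A dictionary generates $\binom mk$ subspaces, and these are not in general position. Soni et al.\ \cite{Soni} bound the mean squared error of noisy completion under a sparse factor model, which does not give exact uniqueness. Nguyen, Soni and Hegde \cite{NSH} approximate suitably incoherent dictionaries in polynomial time. At sampling rate $\rho$ they use $\widetilde O(mk/\rho^4)$ incomplete and $\widetilde O(m)$ complete signals. Our results use no complete signal and are exact, but they supply no efficient algorithm. We know of no earlier sharp sample threshold for identifying an overcomplete dictionary from random entries.

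Several of our tools have precedents. Jacobian tests for completability appear in \cite{SC,KTT}, and rigidity methods for random entries appear in \cite{HT}. Deducing global uniqueness from local uniqueness with something to spare is an idea from rigidity theory \cite{Tan} and from the study of secant varieties \cite{MM}. Recovering an unknown combinatorial pattern from generic data is the subject of \cite{GTT}. Our rank bound uses a degeneration of the kind found in \cite{SZ,Dra} (see \cite{Tsa} for matrix completion), together with a form of the cycle lemma \cite{DM}. The incidence count behind the first theorem is in the spirit of \cite{SWW,CG}.

Section \ref{sec:problem} defines the model, Section \ref{sec:main} states the results, and Section \ref{sec:proofs} proves them. Section \ref{sec:conclusion} lists what remains open. Four lemmas are proved in the Appendix.

\subsection{Notation}

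We write $[m]=\{1,\dots,m\}$, $a_i$ for the $i$'th column of $A$, $A_S$ for the columns indexed by $S$, and $A_{\Omega,S}$ for their rows indexed by $\Omega$. The restrictions of a vector $v$ and a subspace $U$ to the coordinates in $\Omega$ are $v_\Omega$ and $U|_\Omega$. The standard basis vectors are $e_r$. The size of a smallest dependent set of atoms is $\Spark(A)$. The field generated by the entries of $W$ and $A$ is $\Q(W,A)$. Logarithms are natural. Throughout,
\[
1\le k<p\le d\le m,\qquad q=p-k,\qquad \eta\in(0,1],\qquad \beta\in(0,1),\qquad \Lambda=\log(m/\beta),
\]
and $C_\eta$ is a sufficiently large constant that depends only on $\eta$.

\section{BCS Problem Definition}\label{sec:problem}

\begin{named}{Linear measurement}
Fix a known matrix $W\in\R^{N\times d}$, $N\ge d$, whose rows are the \textit{sensors}. Signal $j$ has a known \textit{mask} $\Omega_j$, a uniformly random $p$-subset of $[N]$. Its sampling matrix $\Phi_j$ consists of the rows of $W$ in $\Omega_j$. The choice $W=I_d$ gives matrix completion.
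\end{named}

\begin{named}{Sparse coding model}
The dictionary $A$ is fixed and $y_j=Ax_j$. The support $S_j$ of $x_j$ is a uniformly random $k$-subset of $[m]$. Given $S_j$, the non-zero entries of $x_j$ have a joint density. The codes and masks $x_1,\dots,x_n,\Omega_1,\dots,\Omega_n$ are independent.
\end{named}

\begin{named}{Admissible and generic dictionaries}
The pair $(W,A)$ is \textit{admissible} if any $d$ rows of $W$ are linearly independent and all minors of $WA$ of order at most $k+1$ are non-zero. The dictionary $A$ is \textit{generic} if its entries are algebraically independent over $\Q(W)$.
\end{named}

\begin{named}{Remark}
If $\Spark(A)>k+1$ and $W$ has i.i.d.\ Gaussian entries, then $(W,A)$ is admissible almost surely. This includes every $A$ with $\Spark(A)>2k$. For any $W$, Lebesgue-almost every $A$ is generic. Since $\Q(W,A)$ is countable, the $nk$ non-zero entries of $X$ are almost surely algebraically independent over it. We always work on this event.
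\end{named}

\begin{named}{BCS problem definition}
A \textit{solution} is a pair $(B,X')\in\R^{d\times m}\times\R^{m\times n}$ such that every $x'_j$ has at most $k$ non-zero entries and $\Phi_jBx'_j=\Phi_jAx_j$. The model is \textit{identifiable} if every solution has the form $(APD,(PD)^{-1}X)$, with $P$ a permutation matrix and $D$ invertible and diagonal. In that case every solution satisfies $BX'=Y$.
\end{named}

Neither $p>k$ nor $N\ge d$ can be relaxed. If $p\le k$, any $k$ atoms of an admissible dictionary explain any measurement. If $N<d$, the sensors have a common null vector.

\section{Main Results}\label{sec:main}

Our first result needs no genericity of the dictionary, and its bound does not depend on the number of sensors.

\begin{theorem}\label{thm:all}
Let $(W,A)$ be admissible, $m\ge2k$ and $p\ge\max\{k+1,3\}$. The model is identifiable with probability at least $1-\beta$ if
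\begin{equation}\label{eq:all}
n\ge(1+\eta)\,md+C_\eta\,\frac{md}{k}\log\frac m\beta .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:gauss}
Let $\Spark(A)>k+1$, $m\ge2k$ and $p\ge\max\{k+1,3\}$. The model is identifiable with probability at least $1-\beta$ under each of the following schemes.
\begin{enumerate}
\item[(a)] $W$ is one $d\times d$ Gaussian matrix, the masks are random, and \eqref{eq:all} holds.
\item[(b)] The $\Phi_j$ are independent Gaussian matrices, as in \cite{AR}, and \eqref{eq:all} holds.
\item[(c)] $W$ is one $d\times d$ Gaussian matrix. The masks are $L=\lceil\frac{d-2}{p-2}\rceil$ fixed intervals of length $p$ that cover $[d]$, with consecutive intervals sharing at least two rows. Each is used for at least $(1+\eta)mp+C_\eta\frac{mp}{k}\log\frac{mL}{\beta}$ signals.
\end{enumerate}
\end{corollary}

Part (b) improves the main Gaussian guarantee of \cite{AR} in its own measurement model. Part (c) uses nearly the fewest possible sampling matrices, since fewer than $d/p$ of them always have a common null vector.

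\subsection{BCS with partially observed data}

The bound \eqref{eq:all} does not decrease with $p$. The next theorem quantifies the trade between measurements and signals. It applies to every invertible $W$, and in particular to $W=I_d$.

\begin{theorem}\label{thm:gen}
Let $W\in\R^{d\times d}$ be invertible, $A$ generic, $m\ge4k$ and $k<p\le d/2$. The model is identifiable with probability at least $1-\beta$ if
\begin{equation}\label{eq:gen}
n\ge(1+\eta)\frac{(m+8k)\,d}{p-k}+C_\eta\left(m+\frac{md}{k(p-k)}\log\frac{2p}{p-k}\right)\log\frac m\beta .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:low}
Let $W\in\R^{d\times d}$ be invertible, $A$ generic and $m\ge2k$.
\begin{enumerate}
\item[(a)] If $n<m(d-1)/(p-k)$, the model is almost surely not identifiable.
\item[(b)] If $n\le md\log m/(4kp)$, it is identifiable with probability at most $m^{-1/2}$.
\end{enumerate}
\end{theorem}

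\begin{corollary}\label{cor:sharp}
Under the assumptions of Theorem \ref{thm:gen}, the following hold.
\begin{enumerate}
\item[(a)] Fix $\eta$ and let $m\to\infty$ with $p=o(d/\log m)$ and $\log m\,\log\frac{2p}{p-k}=o(k)$. If $n\ge(1+\eta)\frac{md}{p-k}$, the model is identifiable with probability tending to one. If $1\le n\le(1-\eta)\frac{md}{p-k}$, then with probability tending to one some solution has $BX'\ne Y$.
\item[(b)] If $2k\le p\le d/\log m$, the least $n$ that gives identifiability with probability at least $3/4$ lies within absolute constant factors of
\[
\frac{md}{p}\left(1+\frac{\log m}{k}\right).
\]
\end{enumerate}
\end{corollary}

\begin{named}{Remark}
Theorem \ref{thm:low}(a) is a parameter count, and its proof applies to any sampling matrices chosen independently of $(A,X)$. In the range of Corollary \ref{cor:sharp}(a), reading random entries is therefore asymptotically as efficient as any such scheme. The same count shows that the leading term of \eqref{eq:all} is optimal when $p=k+1$ and $k/\log m\to\infty$. Corollary \ref{cor:sharp}(b) shows that some growth condition on $k$ is needed in part (a).
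\end{named}

\section{Proofs}\label{sec:proofs}

Define
\[
V_j=\spn(\Phi_jA_{S_j}),\qquad H_j=\{v\in\R^d:\Phi_jv\in V_j\}.
\]
Symbols without the index $j$, such as $\Omega,S,\Phi,V,H$, refer to a new independent sample. For a solution $(B,X')$, fix $k$-sets $T_j\supseteq\supp(x'_j)$. Call sample $j$ \textit{matched} if $\spn(\Phi_jB_{T_j})=V_j$.

We use the following form of the Chernoff bound \cite[Theorems 2.1 and 2.10]{JLR}. If $Z$ is binomial or hypergeometric, $\E Z\le M$ and $0<\zeta\le1$, then
\begin{equation}\label{eq:ch}
\PP(Z>\E Z+\zeta M)\le e^{-\zeta^2M/3},\qquad \PP(Z<\E Z-\zeta M)\le e^{-\zeta^2M/3}.
\end{equation}

\subsection{Admissible dictionaries}

Let $K=\Q(W,A)$. For $b\in\R^d$, let $\tau(b)$ be the transcendence degree over $K$ of the ratios of the entries of $b$, with $\tau(0)=0$. If $b\ne0$ lies in a subspace $U$ defined over $K$, then $\tau(b)\le\dim U-1$. The first lemma says that each unmatched sample uses up one parameter of $B$.

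\begin{lemma}\label{lem:cost}
Every solution has at most $\sum_t\tau(b_t)$ unmatched samples.
\end{lemma}

\begin{proof}
Rescale each non-zero $b_t$ to have an entry equal to one. Then $K(B)$ has transcendence degree at most $\sum_t\tau(b_t)$ over $K$. If $j$ is unmatched, then $V_j\not\subseteq\spn(\Phi_jB_{T_j})$, because $\dim V_j=k$. Some linear functional over $K(B)$ thus vanishes on the latter space but not on $V_j$. It gives a non-trivial linear relation over $K(B)$ among the non-zero entries of $x_j$. With $u$ unmatched samples, the transcendence degree of $K(B,X)$ over $K$ is at most $\sum_t\tau(b_t)+nk-u$. It is also at least $nk$.
\end{proof}

The next lemma says that a vector which is not a multiple of an atom lies in markedly fewer sparse subspaces than an atom does.

\begin{lemma}\label{lem:inc}
Let $m\ge2k$, and let any $k+1$ of the vectors $v_1,\dots,v_m$ be linearly independent. Let $Z$ be a subspace that is not contained in the span of fewer than $s$ of them, where $s\ge1$. For a uniform $k$-set $S$,
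\[
\PP\big(Z\subseteq\spn\{v_i:i\in S\}\big)\le\frac{2}{s+1}\cdot\frac km .
\]
\end{lemma}

With fixed sensors, a vector can agree with an atom on almost all of them. Such vectors need separate treatment. Call $b\ne0$ \textit{near} if, for some $i\in[m]$ and $c\in\R$ (possibly zero), the set $R=\supp(W(b-ca_i))$ has at most $N/100$ elements. Fix one such choice, and call $i$ the \textit{label} of $b$. All other vectors, including $0$, are \textit{far}. Set
\begin{align*}
s(b)&=k\tau(b)+\#\{j:\Phi_jb\in V_j\setminus\{0\}\}&&\text{for far }b,\\
s(b)&=k\tau(b)+\#\{j:\Phi_jb\in V_j\setminus\R\Phi_ja_i\}&&\text{for near }b\text{ with label }i,\\
\ell(b)&=\#\{j:i\in S_j,\ \Phi_jb\notin\R\Phi_ja_i\}&&\text{for near }b\text{ with label }i.
\end{align*}
Also put $\mu=nk/m$, $\zeta=\eta/10^4$ and $D_i=\#\{j:i\in S_j\}$. Lemma \ref{lem:inc} leads to the following estimates, which hold for all $b$ simultaneously. Both lemmas are proved in the Appendix.

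\begin{lemma}\label{lem:unif}
Under the assumptions of Theorem \ref{thm:all}, with probability at least $1-\beta$:
\begin{enumerate}
\item[(a)] $|D_i-\mu|\le\zeta\mu$ for every $i$;
\item[(b)] $s(b)<(1-\zeta)\mu$ for every far $b$;
\item[(c)] $s(b)\le0.8\,\ell(b)$ for every near $b$, and $\ell(b)>0$ unless $b$ is a multiple of the atom that labels it.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Assume the conclusions of Lemma \ref{lem:unif}, and take any solution. Consider the pairs $(j,t)$ with $j$ matched and $t\in T_j$. By Lemma \ref{lem:cost} there are at least $kn-k\sum_t\tau(b_t)$ of them. For matched $j$, the vectors $\Phi_jb_t$, $t\in T_j$, form a basis of $V_j$. Let $P_i$ count the pairs in which $b_t$ has label $i$ and $\Phi_jb_t\in\R\Phi_ja_i$. Every other pair is counted in $s(b_t)$. Hence
\begin{equation}\label{eq:count}
\sum_iD_i=kn\le\sum_iP_i+\sum_ts(b_t).
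\end{equation}

Let $G_i$ be the set of columns with label $i$, and suppose $g_i=|G_i|\ge1$. A pair counted by $P_i$ has $\Phi_ja_i\in V_j$, so $i\in S_j$ by admissibility. Each sample gives at most one such pair, by linear independence. Therefore
\[
P_i\le D_i\qquad\text{and}\qquad P_i\le g_iD_i-\sum_{t\in G_i}\ell(b_t).
\]
Average these bounds with weights $0.2$ and $0.8$, and use Lemma \ref{lem:unif}(c):
\[
P_i+\sum_{t\in G_i}s(b_t)\le D_i+0.8(g_i-1)D_i .
\]
So, on the right of \eqref{eq:count}, the first column with label $i$ accounts for at most $D_i$. Each further column with that label accounts for $0.8D_i<(1-\zeta)\mu$, and each far column also accounts for less than $(1-\zeta)\mu$. The number of these further and far columns equals the number of unused labels. Each unused label contributes at least $(1-\zeta)\mu$ to the left of \eqref{eq:count}. It follows that every label is used exactly once.

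Now \eqref{eq:count} gives $\sum_iD_i\le\sum_iD_i-0.2\sum_t\ell(b_t)$, so every $\ell(b_t)$ is zero. After permuting and rescaling, $B=A$. By Lemma \ref{lem:cost} all samples are matched. Admissibility then gives $T_j=S_j$ and $x'_j=x_j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
A Gaussian $W$ is admissible with $A$ almost surely, which gives (a). For (b), take $W$ Gaussian with $N\to\infty$ and $n$ fixed. The masks are pairwise disjoint with probability tending to one. Conditionally on that event, the $\Phi_j$ are independent Gaussian matrices.

For (c), apply Theorem \ref{thm:all} to each interval $\Omega$, with ambient dimension $p$, sensor matrix $I_p$, dictionary $(WA)_{\Omega,[m]}$ and failure probability $\beta/L$. On each interval, every solution then agrees with the truth up to a matrix $P_\Omega D_\Omega$. On two shared rows the columns of $WA$ are non-zero and pairwise non-proportional. Consecutive intervals therefore have the same $P_\Omega D_\Omega$. Thus $WB=WAPD$ and $X'=(PD)^{-1}X$, and $W$ is invertible.
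\end{proof}

\subsection{Generic dictionaries}

Replacing $A$ by $WA$, we assume from now on that $W=I_d$. Since all minors of $A$ are non-zero and $p>k$,
\begin{equation}\label{eq:er}
e_r\in H_j\iff r\notin\Omega_j .
\end{equation}
For $J\subseteq[n]$, let
\[
\cU(J)=\{\Delta\in\R^{d\times m}:\Delta x_j\in H_j\text{ for all }j\in J\}.
\]
This space contains the $m$-dimensional space of matrices $AD$ with $D$ diagonal. Call $J$ \textit{rigid} if $\dim\cU(J)=m$. The kernel of the Jacobian
\begin{equation}\label{eq:jac}
(\Delta,(\xi_j)_{j\in J})\longmapsto\big((\Delta x_j+A\xi_j)_{\Omega_j}\big)_{j\in J},\qquad \supp\xi_j\subseteq S_j,
\end{equation}
is isomorphic to $\cU(J)$. For rigid $J$, its rank is therefore $m(d-1)+k|J|$.

The following deterministic lemma reduces uniqueness, over all competing supports, to two linear conditions on the true supports.

\begin{lemma}\label{lem:global}
Let $d\ge3$. The model is identifiable if
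\begin{enumerate}
\item[(R1)] $[n]\setminus\{j\}$ is rigid for every $j$, and
\item[(R2)] $\bigcap\{H_j:i\in S_j,\ r\notin\Omega_j\}=\spn\{a_i,e_r\}$ for every $i\in[m]$ and $r\in[d]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying (R2) with two different rows gives
\begin{equation}\label{eq:atom}
\textstyle\bigcap\{H_j:i\in S_j\}=\R a_i .
\end{equation}
Take a solution, rescaled so that $b_{1t}\in\{0,1\}$ for all $t$. We use derivations $\partial:\Q(A,X,B,X')\to\R$, applied entrywise. They form a real vector space, and their values on algebraically independent elements can be prescribed arbitrarily \cite[Ch.~VIII, \S5]{Lang}. Differentiating the measurements gives
\begin{equation}\label{eq:der}
(\partial A\,x_j+A\,\partial x_j)_{\Omega_j}=(\partial B\,x'_j+B\,\partial x'_j)_{\Omega_j}.
\end{equation}

\textit{Step 1: the competitor is non-degenerate.} Let $J$ be rigid. Let $\mathcal P_J$ be the space of pairs $(\Gamma,(\xi'_j)_{j\in J})$ in which $\Gamma\in\R^{d\times m}$ has zero first row and $\supp\xi'_j\subseteq T_j$. The right sides of \eqref{eq:der}, for $j\in J$, are obtained by composing
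\[
\partial\longmapsto(\partial B,(\partial x'_j)_{j\in J})\in\mathcal P_J
\qquad\text{with}\qquad
\Psi_J:(\Gamma,(\xi'_j))\longmapsto\big((\Gamma x'_j+B\xi'_j)_{\Omega_j}\big)_{j\in J}.
\]
The left sides range over a space of dimension $m(d-1)+k|J|=\dim\mathcal P_J$. Hence the first map is onto $\mathcal P_J$, and $\Psi_J$ is injective.

Take $J=[n]$. If $b_{1t}=0$, then $(b_te_t^T,(-x'_{tj}e_t)_j)$ lies in $\ker\Psi_J$, so $b_t=0$. Then $\partial b_t=0$ for all $\partial$, contradicting surjectivity. Thus $b_{1t}=1$. Surjectivity also shows that no entry of $B$ is zero and that no two columns are equal, so no two are proportional. Injectivity shows that every $t$ belongs to some $T_j$.

\textit{Step 2: every sample is matched.} Fix $j$. Choose $\partial$ that vanishes on $A$ and on all codes except $x_j$, with $\partial x_j$ an arbitrary vector supported on $S_j$. Injectivity of $\Psi_{[n]\setminus\{j\}}$ gives $\partial B=0$. Then \eqref{eq:der} gives $V_j\subseteq\spn(B_{\Omega_j,T_j})$. Hence $B_{\Omega_j,T_j}=A_{\Omega_j,S_j}G$ for an invertible $G$ over $\Q(A,B)$. Differentiating this identity shows that, for every derivation,
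\begin{equation}\label{eq:iff}
\partial b_t\in H_j\text{ for all }t\in T_j\iff\partial a_i\in H_j\text{ for all }i\in S_j .
\end{equation}

\textit{Step 3: every column is an atom.} Fix $t$. By Step 1 there are derivations $\partial^1,\dots,\partial^d$ that vanish on the other columns of $B$ and satisfy $\partial^1b_t=e_1-b_t$ and $\partial^rb_t=e_r$ for $r\ge2$. Since $b_t\in H_j$ whenever $t\in T_j$, \eqref{eq:er} and \eqref{eq:iff} give
\begin{equation}\label{eq:see}
\partial^ra_i\notin H_j\text{ for some }i\in S_j\iff t\in T_j\text{ and }r\in\Omega_j .
\end{equation}
In particular $\partial^ra_i\in H_j$ whenever $i\in S_j$ and $r\notin\Omega_j$. By (R2), $\partial^ra_i\in\kappa_{ri}e_r+\R a_i$ for some scalar $\kappa_{ri}$.

The derivation $\sum_rb_{rt}\partial^r$ vanishes on $B$. By \eqref{eq:iff} and \eqref{eq:atom}, it maps each $a_i$ into $\R a_i$. So the vector $(b_{rt}\kappa_{ri})_r$ is a multiple of $a_i$. For each $i$, the scalars $\kappa_{1i},\dots,\kappa_{di}$ are therefore all zero or all non-zero. Because $t$ lies in some $T_j$, \eqref{eq:see} shows that they are non-zero for some $i$.

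For this $i$, take any $j$ with $i\in S_j$ and any $r\in\Omega_j$. Then $\partial^ra_i\notin H_j$ by \eqref{eq:er}. So $t\in T_j$ by \eqref{eq:see}, and $b_t\in H_j$. By \eqref{eq:atom}, $b_t\in\R a_i$.

The columns of $B$ are pairwise non-proportional, so $B=A$ after permuting and rescaling. Step 2 then gives $T_j=S_j$ and $x'_j=x_j$.
\end{proof}

It remains to establish rigidity with almost no wasted measurements. We first show that the samples determine all of $\Delta$ once a thin band of its entries is fixed. We then remove the band with a small number of additional samples.

Regard the rows as residues modulo $d$. Give atom $i$ the \textit{home} $h(i)=\lceil id/m\rceil$, and let the \textit{cost} $c(r,i)\in\{0,\dots,d-1\}$ be the residue of $r-h(i)$. An \textit{arc ending at $r$} is a set $\{r-l+1,\dots,r\}$ with $1\le l\le d$. Row $r$ is \textit{free} for $(\Omega,S)$ if every arc ending at $r$ contains more rows of $\Omega$ than homes of atoms of $S$, counted with multiplicity. A free row belongs to $\Omega$. Define $\epsilon$ by $(1-\epsilon)^{-3}=1+\eta$, and set
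\[
\gamma=\frac{m}{m+8k}\ge\frac13,\qquad
w=\min\left\{d,\left\lceil\frac{6d}{\epsilon^2k}\log\frac{3p}{\epsilon q}\right\rceil\right\},\qquad
E=\{(r,i):c(r,i)<w\}.
\]
The band $E$ has exactly $w$ positions in each column. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:park}
(a) If $|S|<|\Omega|$, every injection $S\to\Omega$ of minimum total cost leaves exactly the free rows unused. In particular, there are $|\Omega|-|S|$ free rows.

(b) If $m\ge4k$ and $(r,i)\notin E$, then $\PP(r\text{ is free},\ i\in S)\ge(1-\epsilon)^2\gamma\,kq/(md)$.
\end{lemma}

\begin{lemma}\label{lem:gain}
Let $A$ be generic, $k<p\le d$ and $m\ge2k$. Let $U\subseteq\R^d$ be a subspace containing $a_i$, and let $R$ be a uniform $l$-subset of $[d]$, where $1\le l\le d$. Then
\[
\E\big[\dim U-\dim(U\cap H)\,\big|\,i\in S\big]\ge\frac{\E\dim U|_R-1}{2\lceil l/q\rceil}.
\]
\end{lemma}

\begin{lemma}\label{lem:rigid}
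Under the assumptions of Theorem \ref{thm:gen}, let $\lambda\ge1$ and
\[
n_1=\left\lceil\frac{md}{(1-\epsilon)^3\gamma q}\Big(1+\frac{3\lambda}{\epsilon^2k}\Big)\right\rceil,\qquad
n_2=\big\lceil4m\lceil w/q\rceil\lambda\big\rceil .
\]
Any fixed set of $n_1+n_2$ samples is rigid with probability at least $1-3md\,e^{-\lambda}$.
\end{lemma}

\begin{proof}
Number the samples from $1$, and put $\cU=\cU([n_1])$. Say that a set of positions \textit{pins} $\cU$ if no non-zero element of $\cU$ vanishes on it.

\textit{Step 1: the band pins $\cU$.} By Lemma \ref{lem:park}(b) and \eqref{eq:ch}, the following holds with probability at least $1-md\,e^{-\lambda}$. For every $(r,i)\notin E$, at least $k$ of the first $n_1$ samples have $r$ free and $i\in S_j$. Assume this. Let $F_j$ be the set of free rows of sample $j$, and consider the system
\begin{equation}\label{eq:limit}
\Delta|_E=0,\qquad(\Delta x_j)_{F_j}=0\quad(j\le n_1).
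\end{equation}
It splits into one system for each row $r$. Join each atom $i$ with $(r,i)\notin E$ to the samples with $r\in F_j$ and $i\in S_j$. Atoms have degree at least $k$ and samples have degree at most $k$, so Hall's theorem gives a matching that covers these atoms. The corresponding minor of $X$ is non-zero by algebraic independence. Thus \eqref{eq:limit} forces $\Delta=0$.

For $\theta>0$, let $A(\theta)$ have entries $a_{ri}\theta^{c(r,i)}$. As $A$ is generic, the order in $\theta$ of $\det A(\theta)_{I,S_j}$ is the minimum cost of a bijection $S_j\to I$. By Lemma \ref{lem:park}(a), the unique $k$-set $I\subseteq\Omega_j$ of least order is $I_j=\Omega_j\setminus F_j$. Cramer's rule gives
\[
M_j(\theta):=A(\theta)_{F_j,S_j}\,A(\theta)_{I_j,S_j}^{-1}\longrightarrow0\qquad(\theta\to0).
\]
The condition $(\Delta x_j)_{\Omega_j}\in\spn(A(\theta)_{\Omega_j,S_j})$ reads $(\Delta x_j)_{F_j}=M_j(\theta)(\Delta x_j)_{I_j}$. Together with $\Delta|_E=0$, these equations tend to \eqref{eq:limit}, so they too force $\Delta=0$ for small $\theta$. The map \eqref{eq:jac} for $J=[n_1]$, restricted to $\Delta|_E=0$, is therefore injective at $(A(\theta),X)$. One of its maximal minors is thus a non-zero integer polynomial in the entries of the dictionary and the codes. This polynomial does not vanish at $(A,X)$, so $E$ pins $\cU$.

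\textit{Step 2: most permuted bands pin $\cU$.} A row permutation $\sigma$ preserves genericity and the law of the masks. Hence each $\sigma E$ fails to pin $\cU$ with probability at most $md\,e^{-\lambda}$. By Markov's inequality, with probability at least $1-2md\,e^{-\lambda}$, the set $\sigma E$ pins $\cU$ for at least half of all $\sigma$. Condition on the first $n_1$ samples, and assume this holds.

\textit{Step 3: removing the band.} Let $\cU'\subseteq\cU$ be the space that remains after some further samples. Let $U_i=\{\Delta e_i:\Delta\in\cU'\}$, which contains $a_i$. Let $R_i$ be the set of rows of $E$ in column $i$. If $\sigma E$ pins $\cU$, then $\dim\cU'\le\sum_i\dim U_i|_{\sigma R_i}$. For every $\sigma$, each term of this sum is at least one. Averaging over $\sigma$ gives, for a uniform $w$-set $R$,
\[
\sum_i\big(\E\dim U_i|_R-1\big)\ge\tfrac12(\dim\cU'-m).
\]
The next sample lowers $\dim\cU'$ by the rank of the map $\cU'\to\R^d/H$, $\Delta\mapsto\Delta x$. Since $x$ has a density, this rank is almost surely its maximum over all vectors supported on $S$. Taking $x=e_i$ shows that it is at least $\dim U_i-\dim(U_i\cap H)$ for every $i\in S$. Choose $i$ uniformly in $S$ and apply Lemma \ref{lem:gain}. The expected decrease is at least
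\[
\frac{\dim\cU'-m}{4m\lceil w/q\rceil}.
\]
After $n_2$ samples, the non-negative integer $\dim\cU'-m$ has expectation at most $md\,e^{-\lambda}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Conditions (R1) and (R2) persist when samples are added. We may thus take $n$ to be the least integer satisfying \eqref{eq:gen}. Put $\lambda=\log(4m^3n/\beta)$ and $Q=m+\frac{md}{kq}\log\frac{2p}{q}$. The definitions of $n_1$, $n_2$ and $w$ give a constant $c_\eta$, independent of $C_\eta$, such that
\[
\max\Big\{n_1+n_2+1,\ \frac{8md\lambda}{kq}\Big\}\le(1+\eta)\frac{(m+8k)d}{q}+c_\eta Q\lambda .
\]
Also $n\le4C_\eta m^3\Lambda$, so $\lambda\le9\Lambda+\log C_\eta$. For large $C_\eta$ we get $c_\eta\lambda\le C_\eta\Lambda$, and the maximum above is at most $n$. By Lemma \ref{lem:rigid}, (R1) fails with probability at most $3nmd\,e^{-\lambda}$.

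For (R2), fix $(r,i)$. All the spaces in the intersection contain $e_r$, so delete row $r$ and let $U\subseteq\R^{d-1}$ be the running intersection. A sample has $i\in S$ and $r\notin\Omega$ with probability at least $k/(2m)$. Apply Lemma \ref{lem:gain} in dimension $d-1$ with $l=d-1$, and use $\lceil l/q\rceil\le2d/q$. Each sample multiplies $\E(\dim U-1)$ by at most $1-kq/(8md)$. So $\dim U>1$ at the end with probability at most $d\,e^{-\lambda}$, and (R2) fails with probability at most $md^2e^{-\lambda}$.

The two failure probabilities sum to at most $\beta$, and Lemma \ref{lem:global} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
(a) With the supports and masks fixed, the measurements form a polynomial map $\R^{md+nk}\to\R^{np}$ with integer coefficients. Its Jacobian has maximal, hence locally constant, rank at the generic point $(A,X)$. Near this point the fibre is a manifold of dimension at least $md-nq>m$. The pairs equivalent to $(A,X)$ form finitely many $m$-dimensional manifolds and cannot cover it.

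(b) Condition on the masks. Some row $r$ lies in at most $np/d$ of them. A given atom avoids all the corresponding supports with probability at least $(1-k/m)^{np/d}\ge e^{-2knp/(md)}\ge m^{-1/2}$. These $m$ events have non-positive pairwise correlations. By Chebyshev's inequality, one of them occurs with probability at least $1-m^{-1/2}$. The corresponding entry $a_{ri}$ then affects no measurement and can be changed freely.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Part (b) follows from Theorems \ref{thm:gen} and \ref{thm:low}, since $q\ge p/2$ and $m\log m\le md/p$. The first half of (a) is Theorem \ref{thm:gen} with $\eta/2$ in place of $\eta$ and $\beta=1/m$.

For the second half, suppose that $\nu$ samples can be assigned distinct atoms $i(j)\in S_j$. Evaluate the Jacobian of $(A,X)\mapsto AX$, with the supports fixed, at $x_j=e_{i(j)}$ for these samples and $x_j=0$ for the others. Its rank there is $nk+\nu(d-k)$, and its rank at the true point is no smaller. If $\nu(d-k)>nq$, this rank exceeds $np$. Then $AX$ is not constant on the fibre in the previous proof, as required.

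Assign atoms greedily to the first $n'=\min\{n,\lfloor(1-\eta/3)m\rfloor\}$ samples. Each finds all its atoms taken with probability at most $(1-\eta/3)^k\to0$. By Markov's inequality, $\nu\ge(1-\eta/3)n'$ with probability tending to one. If $n'=n$, then $\nu(d-k)>nq$ because $p=o(d)$. Otherwise $\nu(d-k)\ge(1-o(1))(1-\eta/3)^2md>nq$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Unconstrained BCS does not need new sensing vectors for each signal, and it does not need any support to repeat. A fixed set of $d$ sensors suffices for every dictionary that satisfies the spark condition. For almost every dictionary, reading random entries asymptotically attains the parameter count in the range of Corollary \ref{cor:sharp}(a). This answers the uniqueness question for incomplete matrices raised in \cite{AR}.

Some cases remain open. We have proved the factor $1/(p-k)$ only for generic dictionaries. Our upper and lower bounds can differ by a logarithmic factor when $p$ is comparable to $d$, or when $p<2k$ and $k$ is small. Stability under noise and efficient recovery at these sample sizes are not addressed here.

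\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem:inc}}

Say that a set of indices \textit{covers} $Z$ if the corresponding vectors span a space containing $Z$. Obtain $S^-$ by deleting a uniform element of $S$. Let $f$ be the probability that $S$ covers $Z$, and let $\delta$ be the probability that $S$ does while $S^-$ does not.

If $S$ covers $Z$, linear independence gives a unique minimal covering subset of $S$, and it has at least $s$ elements. Hence $\delta\ge fs/k$.

If $S^-$ does not cover $Z$, at most one of its $m-k+1$ extensions does, because the spans of two extensions intersect in the span of $S^-$. Hence $\delta\le(1-f+\delta)/(m-k+1)$, that is, $\delta(m-k)\le1-f$.

Together these give $f\le k/(k+s(m-k))$. The denominator equals $m+(s-1)(m-k)$, which is at least $(s+1)m/2$. \qed

\subsection*{B. Proof of Lemma \ref{lem:unif}}

By \eqref{eq:all}, $\mu\ge(1+\eta)kd$ and $\mu\ge C_\eta d\Lambda$. Part (a) follows from \eqref{eq:ch}. All failure probabilities are summed at the end. For $J\subseteq[n]$ put $U_J=\bigcap_{j\in J}H_j$, a subspace defined over $K$. We apply Lemma \ref{lem:inc} conditionally on the mask, with $v_i=\Phi a_i$.

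\textit{Far vectors.} For a fixed subspace $U$, let $\pi(U)=\PP(\{0\}\ne\Phi U\subseteq V)$. Lemma \ref{lem:inc} gives $\pi(U)\le k/m$. Fix $J$ with $|J|\le d$, condition on the samples in $J$, and apply \eqref{eq:ch} to the others. Except with probability $e^{-\zeta^2\mu/3}$,
\[
\#\{j:\{0\}\ne\Phi_jU_J\subseteq V_j\}\le n\pi(U_J)+\zeta\mu+d\le n\pi(U_J)+2\zeta\mu .
\]
Assume this for all such $J$. The vector $0$ has $s(0)=0$. For far $b\ne0$, let $U$ be the intersection of all $H_j$ that contain $b$, and let $u=\dim U$. Then $U=U_J$ for some $|J|\le d$, so
\begin{equation}\label{eq:far}
s(b)\le ku+n\pi(U)+2\zeta\mu .
\end{equation}

Suppose first that $ku\le\mu/1000$. Each agreement set $\{r:(Wb)_r=c(Wa_i)_r\}$ has fewer than $0.99N$ elements. Two rows lie together in at most one such set. Indeed, if $cWa_i$ and $c'Wa_{i'}$ agree on two rows, admissibility gives $(i,c)=(i',c')$ or $c=c'=0$. Reveal two elements of $\Omega$ and then a third. With probability at least $0.01$, no agreement set contains all three, so $\Phi b$ is not a multiple of any $\Phi a_i$. Lemma \ref{lem:inc} then applies with $s=2$. Hence $\pi(U)\le(1-\frac1{300})\frac km$, and \eqref{eq:far} gives $s(b)<(1-\zeta)\mu$.

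Suppose next that $ku>\mu/1000$, so that $\nu:=ku/d\ge C_\eta/1000$. Generate $\Omega$ as a uniform $p$-subset of a uniform $d$-subset of $[N]$. Those $d$ sensors form a basis, so some $u$ of them are independent on $U$. Thus $\dim\Phi U$ dominates a hypergeometric variable of mean $pu/d\ge\nu$. By \eqref{eq:ch} and Lemma \ref{lem:inc},
\[
\pi(U)\le\Big(e^{-\nu/12}+\frac4\nu\Big)\frac km\le\zeta\frac km .
\]
Now \eqref{eq:far} gives $s(b)\le\mu/(1+\eta)+3\zeta\mu<(1-\zeta)\mu$.

\textit{Near vectors.} Let $b$ be near, with data $i,c,R$. If $R=\emptyset$, then $b=ca_i$ and $s(b)=\ell(b)=0$. Otherwise put $\rho=|R|$ and $\alpha=\rho/N\le0.01$. The non-zero vector $W(b-ca_i)$ has fewer than $d$ zero entries, so this case arises only when $N\le2d$. Let $\phi=\PP(\Omega\cap R\ne\emptyset)$ and $M=\phi\mu$. Then
\[
\phi\ge\max\big\{\alpha,\tfrac12\min(1,p\alpha)\big\},\qquad
\PP(|\Omega\setminus R|\le1)\le p\alpha^{p-1}\le3\alpha^2\le0.03\phi .
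\]
In particular $M\ge\rho\mu/(2d)$, so $\rho\le\zeta M$. We also have $k\rho\le0.04M$. If $p\alpha\ge1$, this follows from $M\ge kd/2$ and $\rho\le d/50$. If $p\alpha<1$, it follows from $M\ge k\rho\mu/(4d)$.

The vector $b$ lies in $L_{i,R}=\R a_i+\{v:\supp(Wv)\subseteq R\}$. This space is defined over $K$ and has dimension at most $\rho+1$. Hence $\tau(b)\le\rho$. Moreover, the intersection of $L_{i,R}$ with all $H_j$ containing $b$ equals $L_{i,R}\cap U_J$ for some $|J|\le\rho$.

For a fixed subspace $U\subseteq L_{i,R}$, consider the event that $\Phi U\subseteq V$ and $\Phi U\not\subseteq\R\Phi a_i$. It requires $\Omega\cap R\ne\emptyset$. If $|\Omega\setminus R|\ge2$, then $\Phi U$ cannot be the line of another $\Phi a_{i'}$, since the $2\times2$ minors of $WA$ are non-zero. By Lemma \ref{lem:inc}, the event has probability at most $(\frac23+0.03)\phi k/m\le0.7\phi k/m$. For each triple $(i,R,J)$, take $U=L_{i,R}\cap U_J$, condition on the samples in $J$, and apply \eqref{eq:ch} to the others. Outside events of probability $e^{-\zeta^2M/3}$ per triple, every such $b$ satisfies
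\[
s(b)\le k\rho+0.7M+\zeta M+\rho\le0.75M .
\]

If $i\in S_j$ and $\Omega_j$ meets both $R$ and its complement, then $j$ is counted by $\ell(b)$, because $Wa_i$ has no zero entry. The number of such $j$ depends only on $(i,R)$ and has mean between $0.97M$ and $M$. Except with probability $e^{-\zeta^2M/3}$, it is at least $0.96M$. Then $\ell(b)>0$ and $s(b)\le0.8\ell(b)$.

\textit{Union bound.} The total failure probability is at most
\[
\big(2m+(n+1)^d\big)e^{-\zeta^2\mu/3}+\sum_{\rho\ge1}2m\big(2d(n+1)\big)^\rho e^{-\zeta^2\rho\mu/(6d)} .
\]
Since $n+1\le2m^2(\mu/d)$ and $\mu/d\ge C_\eta\Lambda$, this is at most $\beta$ for large $C_\eta$. \qed

\subsection*{C. Proof of Lemma \ref{lem:park}}

(a) Fix an injection of minimum cost. If $r\in\Omega$ is unused, no atom $i$ is sent to a row that costs more than $c(r,i)$. An atom whose home lies in an arc ending at $r$ is therefore sent to a row of that arc other than $r$. So $r$ is free.

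If $r$ is used, let $r'$ be the last unused row of $\Omega$ before it in the cyclic order. All rows of $\Omega$ in the arc $\{r'+1,\dots,r\}$ are used. The atoms using them have their homes in this arc, since otherwise $r'$ would be cheaper. So $r$ is not free.

(b) Let $\mathcal E_r$ be the event that $r$ is free. This event is preserved when an atom of $S$ is deleted, or replaced by one with no smaller cost $c(r,\cdot)$. Every arc of length $l$ contains $\lfloor lm/d\rfloor$ or $\lceil lm/d\rceil$ of the $m$ homes.

We first show that $\PP(\mathcal E_r)\ge\gamma q/d$. For any row $r'$, list the atoms as $i_1,\dots,i_m$ by non-decreasing $c(r,\cdot)$, and as $i'_1,\dots,i'_m$ by non-decreasing $c(r',\cdot)$. The count of homes gives $c(r,i_{s+1})\ge c(r',i'_s)$ for $s<m$. Rotate $\Omega$ by $r-r'$ and replace each $i'_s\in S$ by $i_{s+1}$. This maps $\mathcal E_{r'}\cap\{i'_m\notin S\}$ injectively into $\mathcal E_r$, so
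\[
\PP(\mathcal E_r)\ge\PP(\mathcal E_{r'})-\PP(\mathcal E_{r'},\ i'_m\in S).
\]
Let $S^-$ be a uniform $(k-1)$-subset of $[m]$. Deleting $i'_m$ from $S$ gives
\[
\PP(\mathcal E_{r'},\ i'_m\in S)\le\frac km\,\PP\big(r'\text{ free for }(\Omega,S^-)\,\big|\,i'_m\notin S^-\big)\le\frac{k}{m-k+1}\,\PP\big(r'\text{ free for }(\Omega,S^-)\big).
\]
Sum over $r'$, and use part (a) and $m\ge4k$:
\[
d\,\PP(\mathcal E_r)\ge q-\frac{k(q+1)}{m-k+1}\ge q\Big(1-\frac{8k}{3m}\Big)\ge\gamma q .
\]

Now let $(r,i)\notin E$, so that $w<d$. Put $I=\{i':c(r,i')<w\}$, and note that $|I|\ge\lfloor wm/d\rfloor\ge wm/(2d)$. For $i'\in I$, exchanging $i$ and $i'$ shows that $\PP(\mathcal E_r,\ i\in S)\ge\PP(\mathcal E_r,\ i'\in S)$. Averaging over $i'\in I$ gives
\[
\PP(\mathcal E_r,\ i\in S)\ge\frac{\E\big[\mathbf 1_{\mathcal E_r}|S\cap I|\big]}{|I|}.
\]
By \eqref{eq:ch}, the event $|S\cap I|<(1-\epsilon)k|I|/m$ has probability at most $e^{-\epsilon^2kw/(6d)}\le\epsilon q/(3p)$. It is independent of the event $r\in\Omega$, which contains $\mathcal E_r$ and has probability $p/d$. Since $\gamma\ge1/3$,
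\[
\PP(\mathcal E_r,\ i\in S)\ge(1-\epsilon)\frac km\Big(\frac{\gamma q}{d}-\frac{\epsilon q}{3d}\Big)\ge(1-\epsilon)^2\gamma\frac{kq}{md}.
\]
This proves (b). \qed

\subsection*{D. Proof of Lemma \ref{lem:gain}}

For non-empty $R$, put $g(R)=\dim U|_R-1\ge0$. Fix $\Omega$, and let $u=\min\{q,g(\Omega)\}$. Choose a subspace $Z\subseteq U|_\Omega$ of dimension $u+1$ that contains $(a_i)_\Omega$. Reveal the atoms of $S$ in random order, beginning with $i$. Write $s+v_s$ for the dimension of the space spanned by $Z$ and the first $s$ restricted atoms. Then $v_1=u$, and $v_s$ is non-increasing.

For $s<k$ this space has dimension below $p$. Since any $p$ restricted atoms are independent, it contains at most $s+v_s$ of them, of which $s$ are already revealed. So $v_{s+1}=v_s-1$ with conditional probability at most $v_s/(m-s)$, and otherwise $v_{s+1}=v_s$. It follows that
\[
\E v_k\ge u\prod_{s=1}^{k-1}\Big(1-\frac1{m-s}\Big)=u\,\frac{m-k}{m-1}\ge\frac u2 .
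\]
Also $v_k=\dim(Z+V)-k\le\dim U-\dim(U\cap H)$. Every $(q+1)$-subset $R'$ of $\Omega$ has $g(R')\le u$. The expectation in the lemma is therefore at least $\frac12\E g(R')$, where $R'$ is a uniform $(q+1)$-subset of $[d]$.

By submodularity of rank, $g(R_1\cup R_2)\le g(R_1)+g(R_2)$ whenever $R_1\cap R_2\ne\emptyset$. A uniform $l$-set, taken in random order, is a union of at most $\lceil l/q\rceil$ uniform sets of size at most $q+1$ that share its first element. Since $g$ is monotone, $\E g(R)\le\lceil l/q\rceil\,\E g(R')$, and the lemma follows. \qed

\end{document}
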